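\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}

\title{Tight Worst-Case Rates for Gradient Descent on Chebyshev Scalarizations under Arbitrary Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chebyshev scalarization (CS) minimizes the largest of $m$ weighted objectives and is the standard model for an Exact Pareto Optimal (EPO) solution. Its simplest solver steps against the gradient of the currently largest objective, and it oscillates. We determine how much of the resulting slowdown any choice of step sizes can remove. The step sizes are non-negative, but may be unbounded and chosen with full knowledge of the problem. The objectives are smooth, with fixed bounds on smoothness, gradients and initial error. With two or three objectives, the worst-case number of steps is $\Theta(\epsilon^{-1/2})$ in the strongly convex case (for condition numbers of at least $400$), $\Theta(\epsilon^{-3/2})$ in the convex case and $\Theta(\epsilon^{-3})$ in the non-convex case, where $\epsilon$ measures stationarity. With four or more objectives, the rates are $\Theta(\epsilon^{-1})$, $\Theta(\epsilon^{-2})$ and $\Theta(\epsilon^{-4})$, the classical bounds for general non-smooth functions. All six lower bounds hold with two decision variables. For two convex objectives with known optimal value, the optimal rate is attained by alternating a constant step with a Polyak step. We also consider methods that move against any non-negative combination of the current gradients that leaves out at least one objective. Their complexity is $\Theta(\epsilon^{-3/2})$ for convex and $\Theta(\epsilon^{-3})$ for non-convex objectives, whereas $O(\epsilon^{-1})$ and $O(\epsilon^{-2})$ steps are known to suffice when all gradients are combined.
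\end{abstract}

\section{Introduction}

Multi-objective optimization (MOO) problems in multi-task learning and decision-making usually have many Pareto optimal (PO) solutions, and a user selects among them through weights. Given objectives $f_1,\dots,f_m:\R^n\to\R_+$ and positive weights $r_j$, Chebyshev scalarization (CS) minimizes
\begin{equation}\label{eq:cs}
\phi(x)=\max_{j\in[m]} r_jf_j(x).
\end{equation}
Unlike a weighted sum, it can reach non-convex parts of the Pareto front \citep{miettinen}. A PO solution at which all $r_jf_j$ are equal is an Exact Pareto Optimal (EPO) solution \citep{mr}.

The obvious way to minimize \eqref{eq:cs} is to take a gradient step on whichever weighted objective is largest. We call this \emph{CS descent}. \citet{mr} observed that it zigzags across the ray on which the weighted objectives agree, and that shortening the steps trades the zigzag for more iterations. They designed EPO Search, which combines all the gradients in every step, to avoid this. Later methods share that motivation \citep{lin,park}.

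The case against CS descent has rested on experiments and on upper bounds, which leave open that it is merely badly tuned. The classical lower bounds for non-smooth optimization do not decide the matter. They use as many pieces as there are iterations, while \eqref{eq:cs} has a fixed number of smooth pieces. Moreover, unusual step sizes are now known to accelerate gradient descent on smooth problems \citep{grimmer,ap,ddj}. We therefore ask how fast CS descent is under the \emph{best possible} step sizes. Table~\ref{tab:main} gives the answer.

\begin{table}[h]
\centering
\caption{Worst-case number of steps to reach accuracy $\epsilon$ on the classes of Definition~\ref{def:classes}. The first column of rates and the upper bounds in the last column are known. The strongly convex lower bounds assume $L/\mu\ge400$.}\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
Objectives & All gradients combined & CS descent, $m\in\{2,3\}$ & CS descent, $m\ge4$\\
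\midrule
Strongly convex & $O(\log(1/\epsilon))$ & $\Theta(\epsilon^{-1/2})$ & $\Theta(\epsilon^{-1})$\\
Convex & $O(\epsilon^{-1})$ & $\Theta(\epsilon^{-3/2})$ & $\Theta(\epsilon^{-2})$\\
Non-convex & $O(\epsilon^{-2})$ & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\end{table}

We make four contributions.

1. We prove that with four objectives no step sizes improve on the classical rates of the subgradient method. The lower bounds hold in the plane and for every sequence of non-negative step sizes. They therefore cover every schedule, line search and adaptive or randomized rule at once.

2. We prove that with two or three objectives step sizes alone give a polynomial speedup, and we match it from below. For two convex objectives the optimal rule is very simple, given the optimal value. The rule for three objectives reads the full Jacobian periodically, but uses it only to compute step sizes.

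3. We exhibit one fixed pair of strongly convex objectives, and a PO initialization, from which every run of CS descent is at distance at least $1/(20t+40)$ from the EPO solution after $t$ steps. No tuning can thus give a linear rate, even for tracing a regular two-objective front.

4. For convex and non-convex objectives we separate two causes of the slowdown. Leaving out even one gradient from each non-negative combination leads to the rates in the middle column, for every $m\ge2$. The further loss at $m\ge4$ is due entirely to always selecting the largest objective.

Section~\ref{sec:back} gives the setting, the main theorems and related work. The algorithms are in \S\ref{sec:alg} and the lower bounds in \S\ref{sec:lower}. We conclude in \S\ref{sec:concl}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background and Related Work}\label{sec:back}

\subsection{Chebyshev Scalarization and Iteration Complexity}

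We absorb the weights into the objectives, so that $\phi=\max_jf_j$, and write $\phi^*=\inf\phi$. An objective is \emph{active} at $x$ if it attains the maximum. Norms are Euclidean. For $\beta\in\R^m_+$ we write $|\beta|=\sum_j\beta_j$, and inequalities between vectors are componentwise.

\begin{definition}[Methods]
A run of \emph{CS descent} is a sequence
\[
x^{t+1}=x^t-\eta_t\nabla f_{j_t}(x^t),\qquad j_t\in\argmax_j f_j(x^t),\quad \eta_t\ge0 .
\]
A run of \emph{partial descent} is a sequence $x^{t+1}=x^t-\sum_j\beta^t_j\nabla f_j(x^t)$ in which every $\beta^t\in\R^m_+$ has at least one zero entry.
\end{definition}

For $m\ge2$, CS descent is a special case of partial descent.

\begin{definition}[Problem classes]\label{def:classes}
In each class, every $f_j$ is non-negative and has an $L$-Lipschitz gradient.
\begin{itemize}
\item \emph{Strongly convex}: each $f_j$ is $\mu$-strongly convex and $\|\nabla f_j(x^0)\|\le G$.
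\item \emph{Convex}: each $f_j$ is convex and $G$-Lipschitz, and $\phi$ has a minimizer within distance $D$ of $x^0$.
\item \emph{Non-convex}: each $f_j$ is $G$-Lipschitz and $\phi(x^0)-\phi^*\le\Delta$.
\end{itemize}
In the first two classes, $x$ is an \emph{$\epsilon$-solution} if $\phi(x)\le\phi^*+\epsilon$. In the third, it is an $\epsilon$-solution if $2L\|x-\hat x\|\le\epsilon$, where $\hat x=\argmin_z\{\phi(z)+L\|z-x\|^2\}$.
\end{definition}

The last condition is the usual Moreau stationarity \citep{dd}. It implies that some convex combination of the active gradients at the nearby point $\hat x$ has norm at most $\epsilon$.

The \emph{iteration complexity} of a method on a class is the supremum, over problems in any dimension, of the fewest steps in which \emph{some} run reaches an $\epsilon$-solution. Step sizes and ties may thus be decided with full knowledge of the problem. In $O$, $\Omega$ and $\Theta$, the number $m$ and the positive class parameters are fixed and $\epsilon\to0$.

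\begin{theorem}[CS descent]\label{th:main}
The iteration complexity of CS descent on the strongly convex class with $L/\mu\ge400$, on the convex class and on the non-convex class is, respectively,
\[
\Theta(\epsilon^{-1/2}),\ \Theta(\epsilon^{-3/2}),\ \Theta(\epsilon^{-3})\quad\text{if } m\in\{2,3\},
\qquad
\Theta(\epsilon^{-1}),\ \Theta(\epsilon^{-2}),\ \Theta(\epsilon^{-4})\quad\text{if } m\ge4 .
\]
The lower bounds hold in $\R^2$. The upper bounds hold however ties are broken.
\end{theorem}

\begin{theorem}[Partial descent]\label{th:partial}
For every $m\ge2$, the iteration complexity of partial descent is $\Theta(\epsilon^{-3/2})$ on the convex class and $\Theta(\epsilon^{-3})$ on the non-convex class. The upper bounds need only one gradient in each step.
\end{theorem}

\subsection{Methods that Combine Gradients}

EPO Search chooses its direction through a quadratic program in the Gram matrix $\F\F^T$ of the Jacobian $\F$. Under a rank condition, \citet{mr} analyze a linear rate for its alignment with the ray. \citet{lin} smooth the maximum, and \citet{park} use an augmented Lagrangian. The classical prox-linear step minimizes the maximum of the linearized objectives plus a quadratic. It moves against a non-negative combination of all current gradients and attains the first column of Table~\ref{tab:main} \citep[see][]{nesterov,dp}. Methods that keep several past gradients can also converge linearly on piecewise smooth functions \citep{hl,zs}.

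\subsection{Step Sizes for Subgradient Descent}

CS descent is the subgradient method applied to $\phi$. For any $m$, the step size of \citet{polyak} reaches an $\epsilon$-solution in $O(\epsilon^{-2})$ steps on the convex class and $O(\epsilon^{-1})$ steps on the strongly convex class \citep{hk}. A constant step size needs $O(\epsilon^{-4})$ steps on the non-convex class \citep{dd}. These three upper bounds are the only external results used in our proofs.

The negative results that we know of are of two kinds. Oracle lower bounds apply to all methods, but their number of pieces grows with the number of iterations \citep[\S3.2]{nesterov}. Other results treat particular rules, such as geometric schedules \citep{goffin}, line searches \citep{wolfe,ao}, or the last iterate under a prescribed schedule \citep{harvey,beretta}. To our knowledge, tight bounds over all step size sequences were not known for a fixed number of pieces.

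Our algorithms build on several earlier ideas. \citet{ddj} interleave constant and Polyak steps on smooth functions with quartic growth. Algorithm~\ref{alg:two} uses the same two kinds of step in a non-smooth setting. The game in \S\ref{sec:game} is the relaxation method for linear inequalities \citep{agmon,ms}, and its first rule uses the monotonicity of matrices with non-positive off-diagonal entries \citep{cv}. The rates in the middle column of Table~\ref{tab:main} resemble those of incremental gradient methods on smooth sums \citep{gop}, where the method fixes the order of the components.

\section{Step Size Algorithms for Two and Three Objectives}\label{sec:alg}

Consider the valley $|u|-av$ with a small slope $a>0$. A long step from its floor increases $\phi$. If the next step returns to the floor, however, both steps have advanced $v$ and nothing has been lost. Our algorithms oscillate deliberately in this way, with the largest amplitude that the curvature permits.

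\subsection{Alternating Constant and Polyak Steps}

\begin{algorithm}[h]
\caption{CS descent for two convex objectives}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $\phi^*$, $\epsilon$, and $h=\min\{1/L,\ \sqrt{\epsilon/L}/G\}$
\For{$t=0,1,\dots$ while $\phi(x^t)>\phi^*+\epsilon$}
\State $g=$ gradient of any active objective at $x^t$
\State $\eta_t=h$ if $t$ is even, and $\eta_t=(\phi(x^t)-\phi^*-\epsilon/2)/\|g\|^2$ if $t$ is odd
\State $x^{t+1}=x^t-\eta_tg$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:two}
On the convex class with $m=2$, Algorithm~\ref{alg:two} stops within $2+2D^2/(h\epsilon)$ steps.
\end{theorem}

Among three consecutive active objectives, two must coincide. The proof shows that each of the three possible coincidences pays for the constant step.

\subsection{A Game on Residuals}\label{sec:game}

For three objectives we plan several steps at once. Let $\Gamma$ be a symmetric positive definite $m\times m$ matrix and let $p\in\R^m$. Define an energy and its residuals by
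\[
E(\beta)=\tfrac12\beta^T\Gamma\beta-p^T\beta,\qquad p(\beta)=-\nabla E(\beta)=p-\Gamma\beta .
\]
Starting from $\beta=0$, an opponent repeatedly names an index $j$ with $p_j(\beta)>0$, and the player increases $\beta_j$ by an amount of the player's choosing. A position $\beta$ is \emph{safe} if $E(\beta')\le0$ for some $\beta'\ge\beta$.

\begin{lemma}\label{lem:game}
If $m\le3$, the player has an explicit strategy under which every position is safe and the game lasts at most seven moves.
\end{lemma}

The bound is independent of the conditioning of $\Gamma$. This lemma is the only place where our treatment of three objectives needs $m\le3$.

\subsection{Convergence Rate and Iteration Complexity}

Given a point $x$ with Jacobian $\F$ and a tolerance $\theta>0$, set
\begin{equation}\label{eq:epoch}
H=\frac{\sqrt{\theta/L}}{2G},\qquad \rho=\frac{2m\theta}{H},\qquad \Gamma=\F\F^T+\rho I,\qquad p_j=f_j(x)-\phi(x)+\theta .
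\end{equation}
In Algorithm~\ref{alg:epoch} the selection rule of CS descent plays the opponent, and $\beta_j$ records the total step size spent on objective $j$. An epoch has between one and seven steps.

\begin{algorithm}[h]
\caption{One epoch of CS descent for $m\le3$}\label{alg:epoch}
\begin{algorithmic}[1]
\State \textbf{Input:} $x$, $\theta$. Form \eqref{eq:epoch}, and set $y=x$ and $\beta=0$
\Loop
\State $j=$ any active objective at $y$
\If{$p_j(\beta)\le0$} \Return $x^+=y$ \EndIf
\State $\eta=$ the reply to $j$ in the strategy of Lemma~\ref{lem:game}
\State $y\gets y-\eta\nabla f_j(y)$ and $\beta_j\gets\beta_j+\eta$
\EndLoop
\end{algorithmic}
\end{algorithm}

The next lemma holds for every $m\ge2$ and does not require the selected objectives to be active.

\begin{lemma}\label{lem:epoch}
Let the gradients be $L$-Lipschitz, and bounded by $G$ within distance $HG$ of $x$. Let single-gradient steps lead from $x$ to $x^+$, with total step size $\beta_j$ on objective $j$, and put $s=|\beta|$. Suppose that $\beta$ is safe and that $p_j(\beta)\le0$ for some $j$ active at $x^+$. Then for every $z$,
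\begin{align}
\phi(x^+)&\le\phi(x)-\theta/2+2m\theta s/H,\label{eq:A}\\
\tfrac12\|x^+-z\|^2&\le\tfrac12\|x-z\|^2-s\big(\phi(x)-\phi(z)-L'\|x-z\|^2\big)+4m\theta H,\label{eq:B}
\end{align}
where $L'=0$ for convex objectives and $L'=L$ in general.
\end{lemma}

By \eqref{eq:A}, an epoch either lowers $\phi$ or has total step size of order $H$. By \eqref{eq:B}, it then acts like one subgradient step of that size, with an error of order $H^3$ in place of the usual $H^2$.

\begin{theorem}[Upper bounds]\label{th:upper}
Let $m\in\{2,3\}$. However ties are broken, repeating Algorithm~\ref{alg:epoch} reaches an $\epsilon$-solution within
\begin{enumerate}
\item $O(GD\epsilon^{-1}+G\sqrt L\,D^2\epsilon^{-3/2})$ steps on the convex class, with $\theta=\epsilon/(32m^2)$;
\item $O(L\Delta\epsilon^{-2}+GL\Delta\epsilon^{-3})$ steps on the non-convex class, with $\theta=\epsilon^2/(256m^2L)$;
\item $O(\epsilon^{-1/2})$ steps on the strongly convex class, with a larger constant in place of $G$ in \eqref{eq:epoch} and with $\theta$ halved as the optimality gap halves, which uses $\phi^*$.
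\end{enumerate}
\end{theorem}

\section{Lower Bounds for Arbitrary Step Sizes}\label{sec:lower}

To treat all step sizes at once, we place the solution inside an unbounded convex region that no search ray can penetrate deeply. We write $x=(u,v)$, where $u$ runs across a valley and the scalar $v$ runs along it.

\subsection{Convex and Non-Convex Objectives}

Fix $a>0$ and define the \emph{height} $\Psi(u,v)=v-a\|u\|$. For a sequence of iterates, let $R_t=\max_{i\le t}\Psi(x^i)$ be the record height. Call a step from $(u,v)$ to $(u^+,v^+)$ \emph{receding} if $v^+-v\le-a\|u^+-u\|$.

\begin{lemma}\label{lem:cone}
Suppose that every step satisfies $v^+-v\le a\|u^+-u\|$. If $R_{t+1}>R_t$, then the step from $x^t=(u,v)$ is not receding, and
\[
|v-R_t|\le a\|u\|,\qquad R_{t+1}-R_t\le2a\|u\| .
\]
\end{lemma}

The gain is bounded in terms of the point where the step starts, whatever its length. The simplest application is
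\begin{equation}\label{eq:kite}
f_{1,2}=\pm u-av,\qquad f_{3,4}=\pm2u+2av,\qquad x^0=(0,-1).
\end{equation}
Here $f_1$ and $f_2$ pull towards the solution at the origin, but they are active only in a strip of width $O(a)$. Any longer step lands where $f_3$ or $f_4$ is active, and the way back undoes the advance. The record therefore grows by $O(a^2)$ per step. With only three pieces one side of the valley would be unguarded.

With two objectives, curvature can play the part of $f_3$ and $f_4$, but smoothness forces a wider strip. In the non-convex case we repeat the obstruction periodically along the valley and add a distant wall, which prevents very long steps from jumping over it.

\begin{theorem}[Lower bounds]\label{th:lower}
On the convex and non-convex classes respectively:
\begin{enumerate}
\item for every $m\ge2$ there are problems in $\R^m$ on which every run of partial descent needs $\Omega(\epsilon^{-3/2})$ and $\Omega(\epsilon^{-3})$ steps;
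\item there are problems with four objectives in $\R^2$ on which every run of CS descent needs $\Omega(\epsilon^{-2})$ and $\Omega(\epsilon^{-4})$ steps.
\end{enumerate}
\end{theorem}

\subsection{Strongly Convex Objectives}

With $w_+=\max\{w,0\}$, define on $\R^2$
\[
q(u,v)=u+\tfrac12\big(u-\tfrac v{10}\big)^2+\tfrac12(u+v)_+^2+\tfrac{v^2}{200},
\qquad
f_{1,2}=q(\pm u,v),\qquad f_{3,4}=q(\pm u,v)\pm u+av .
\]
These functions are $\frac1{102}$-strongly convex and $3.1$-smooth. For $0<a\le\frac12$, a common additive constant makes them positive. The point $x^0=(-2,-10)$ is the unique minimizer of $f_1$, so it is PO.

\begin{theorem}\label{th:sc}
For both $(f_1,f_2)$ and $(f_1,\dots,f_4)$, the origin is an EPO solution and $\phi(x)-\phi^*\ge\|x\|^2/204$. Every run of CS descent from $x^0$ satisfies:
\begin{enumerate}
\item $\|x^t\|\ge1/(20t+40)$ for all $t\ge0$, on $(f_1,f_2)$;
\item $\|x^t\|\ge1/(50\sqrt T)$ for all $t\le T$, on $(f_1,\dots,f_4)$ with $T\ge1$ and $a=1/(2\sqrt T)$.
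\end{enumerate}
\end{theorem}

The first problem does not depend on the accuracy. Its objectives have different minimizers, so its Jacobian has rank $m-1=1$ at every PO point. These points are therefore regular in the sense used by \citet{mr}.

\section{Conclusion}\label{sec:concl}

The oscillation of CS descent has a worst-case cost that tuning cannot remove. Step sizes recover part of it for two or three objectives and none of it for four. On convex and non-convex problems, a method that forms non-negative combinations of current gradients can match the prox-linear rates only if some of its steps use every objective. This supports the principle on which EPO Search was designed.

\subsubsection*{Future Directions.}
Our lower bounds do not cover momentum, preconditioning or negative coefficients. It would be interesting to know whether controlled ascent helps partial descent. The hard problems other than $(f_1,f_2)$ in Theorem~\ref{th:sc} depend on $\epsilon$, and those with four objectives have Jacobians of rank at most two. They do not exclude faster rates under a uniform rank condition. We also do not know whether the three-objective rates can be attained from active values and gradients alone.

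\appendix
\section{Proofs of Lemmas and Theorems}\label{sec:proofs}

\subsection{Two Convex Objectives}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $x,x',x''$ be the iterates at times $2t,2t+1,2t+2$, and suppose that none is an $\epsilon$-solution. Put $\tau=\phi^*+\epsilon/2$, $d=x'-x$ and $d'=x''-x'$. Let $x^*$ be a minimizer within distance $D$ of $x^0$. Expanding the squares and using convexity at both steps gives
\[
\tfrac12\|x''-x^*\|^2\le\tfrac12\|x-x^*\|^2-\tfrac12h\epsilon-S,\qquad
S=h(\phi(x)-\tau)-\tfrac12\|d\|^2+\tfrac12\|d'\|^2 .
\]
We show that $S\ge0$. Let $i,j,k$ be the objectives selected at $x,x',x''$. Two of them coincide.

If $i=j$, then $\tau<f_i(x')\le\phi(x)-\|d\|^2/(2h)$ because $h\le1/L$. Hence $S\ge0$.

If $j=k$, then $\tau+\epsilon/2<f_j(x'')\le\tau+\frac L2\|d'\|^2$. So $\|d'\|^2>\epsilon/L\ge\|d\|^2$, and $S\ge0$.

If $i=k$, then $\tau<f_i(x'')\le\phi(x)-\frac1h\langle d,d+d'\rangle+\frac L2\|d+d'\|^2$. This gives $S\ge\frac12(1-Lh)\|d+d'\|^2\ge0$.

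Each such pair of steps lowers the squared distance to $x^*$ by at least $h\epsilon$, so there are at most $D^2/(h\epsilon)$ of them.
\end{proof}

\subsection{The Game and the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
To \emph{project} index $j$ means to add $p_j(\beta)/\Gamma_{jj}$ to $\beta_j$. This lowers $E$ and makes $p_j$ zero. We first give two rules that may be started from any position $\beta^0$.

\emph{Rule A: all off-diagonal entries of $\Gamma$ are at most $0$.} Let the target $\beta^*$ minimize $E$ over $\{\beta\ge\beta^0\}$, so that $p(\beta^*)\le0$. When $j$ is named, raise $\beta_j$ to $\beta^*_j$. If $\beta\le\beta^*$ and $\beta_j=\beta_j^*$, then
\[
p_j(\beta)=p_j(\beta^*)+\sum_{k\ne j}\Gamma_{jk}(\beta^*_k-\beta_k)\le0 ,
\]
so $j$ cannot be named again.

\emph{Rule B: all off-diagonal entries are at least $0$.} Project each named index. Residuals never increase, so no index is named twice.

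Under either rule, every position lies below a point of energy at most $E(\beta^0)$. One of the rules applies whenever $m\le2$. For $m=3$, two cases remain after relabelling.

\emph{Case 1: $\Gamma_{13},\Gamma_{23}\le0<\Gamma_{12}$.} Project every named index until $3$ has been projected. Indices $1$ and $2$ are each named at most once before that, so this takes at most three moves. Now $p_3=0$ and $E\le0$.

For $w=(\beta_1,\beta_2)$, let $\zeta(w)$ be the value of $\beta_3$ that makes $p_3$ zero. It is affine and non-decreasing in $w$. The function $\bar E(w)=E(w,\zeta(w))$ is a strictly convex quadratic, with residuals $\bar p_i(w)=p_i(w,\zeta(w))$. From now on, answer $3$ by projection, and answer $1$ and $2$ by whichever of Rules A and B applies to $\bar E$.

We always have $\beta_3\le\zeta(w)$, and hence
\[
p_i(\beta)=\bar p_i(w)+\Gamma_{i3}(\zeta(w)-\beta_3)\le\bar p_i(w),\qquad i=1,2 .
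\]
So each naming of $1$ or $2$ is legal in the game for $\bar E$, and there are at most two. Index $3$ is named at most once after each of them, which gives at most seven moves in total. At every stage some $w'\ge w$ has $\bar E(w')\le0$. Since $(w',\zeta(w'))\ge\beta$, the position is safe.

\emph{Case 2: $\Gamma_{12}\le0<\Gamma_{13},\Gamma_{23}$.} Apply Rule A to $\{1,2\}$ with $\beta_3$ frozen. If $3$ is named, project it and restart Rule A. Since $p_3$ never increases, this happens at most once, and there are at most five moves.

It remains to check safety after the restart. The first target $\beta^*$ has $\beta_3^*=0$, and complementary slackness gives $E(\beta^*)=-\frac12\beta^{*T}\Gamma\beta^*$. Suppose that $3$ is projected by an amount $\eta$ at a position $0\le\beta\le\beta^*$. Then
\[
p_3(\beta^*)=\eta\Gamma_{33}-(\Gamma(\beta^*-\beta))_3\ge\eta\Gamma_{33}-(\Gamma\beta^*)_3 .
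\]
With $e_3$ the third unit vector, it follows that
\[
E(\beta^*+\eta e_3)=E(\beta^*)-\eta p_3(\beta^*)+\tfrac12\eta^2\Gamma_{33}
\le-\tfrac12(\beta^*-\eta e_3)^T\Gamma(\beta^*-\eta e_3)\le0 .
\]
The second target minimizes $E$ over a set containing $\beta^*+\eta e_3$, so its energy is also at most $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Choose $\beta'\ge\beta$ with $E(\beta')\le0$. Since $p_j\le\theta$ for all $j$ and $\Gamma\succeq\rho I$, we have $\frac{\rho}{2m}|\beta'|^2\le\theta|\beta'|$. Hence $s\le|\beta'|\le H$.

Let $y^0=x,y^1,\dots$ be the iterates, and let $\beta^t$ collect the step sizes used up to $y^t$. By induction every $y^t$ is within $HG$ of $x$, so $\|y^t-x+\F^T\beta^t\|\le LH^2G$. Therefore $f_k(y^t)$ differs from $f_k(x)-(\F\F^T\beta^t)_k$ by at most $\frac32LH^2G^2=\frac38\theta$. In terms of the residuals,
\begin{equation}\label{eq:model}
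\big|f_k(y^t)-\big(\phi(x)-\theta+p_k(\beta^t)+\rho\beta^t_k\big)\big|\le\theta/2\qquad\text{for all }k,t .
\end{equation}
Applying this at $x^+$ to an active $j$ with $p_j(\beta)\le0$ proves \eqref{eq:A}.

By \eqref{eq:model} and \eqref{eq:A}, every $k$ satisfies $p_k(\beta)\le\phi(x^+)-\phi(x)+\frac32\theta\le(2m+1)\theta$. Convexity of $E$ then gives
\begin{equation}\label{eq:debt}
E(\beta)\le E(\beta')+p(\beta)^T(\beta'-\beta)\le(2m+1)\theta H .
\end{equation}

Consider step $t$, with objective $j$, size $\eta_t$ and gradient $g$. Smoothness and \eqref{eq:model} give
\begin{align*}
f_j(y^t)-\tfrac12\eta_t\|g\|^2&\ge\tfrac12\big(f_j(y^t)+f_j(y^{t+1})\big)-\theta/16\\
&\ge\phi(x)-2\theta+\tfrac12\big(p_j(\beta^t)+p_j(\beta^{t+1})\big).
\end{align*}
Since $E$ is quadratic, $\eta_t$ times the last term equals $E(\beta^t)-E(\beta^{t+1})$. We also have
\[
\langle g,z-y^t\rangle\le\phi(z)-f_j(y^t)+\tfrac{L'}2\|z-y^t\|^2\le\phi(z)-f_j(y^t)+L'\|x-z\|^2+\theta/4 .
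\]
Insert both bounds in
$\frac12\|y^{t+1}-z\|^2=\frac12\|y^t-z\|^2+\eta_t\langle g,z-y^t\rangle+\frac12\eta_t^2\|g\|^2$
and sum over $t$. This gives \eqref{eq:B} with the error term $\frac94\theta s+E(\beta)$. By \eqref{eq:debt}, the error is at most $(2m+\frac{13}4)\theta H\le4m\theta H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\Delta$ bound the initial optimality gap. Suppose that the first $N$ epochs start at points that are not $\epsilon$-solutions, and let $S$ be their total step size. Summing \eqref{eq:A} gives
\begin{equation}\label{eq:S}
S\ge\frac{H}{4m}\Big(N-\frac{2\Delta}{\theta}\Big).
\end{equation}

\emph{Convex class.} Sum \eqref{eq:B} with $z=x^*$, and use \eqref{eq:S} and $\theta=\epsilon/(32m^2)$. The point $x$ reached after $N$ epochs satisfies
\begin{equation}\label{eq:fejer}
\tfrac12\|x-x^*\|^2\le\tfrac12D^2-\frac{\epsilon HN}{8m}+16mH\Delta .
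\end{equation}
Hence $N\le4mD^2/(\epsilon H)+128m^2\Delta/\epsilon$, and we may take $\Delta=GD$.

\emph{Non-convex class.} Let $e(x)=\phi(\hat x)+L\|\hat x-x\|^2$, so that $\phi^*\le e\le\phi$. The function minimized by $\hat x$ is $L$-strongly convex. If $x$ is not an $\epsilon$-solution, this implies
\[
\phi(x)-\phi(\hat x)-L\|x-\hat x\|^2\ge\tfrac L2\|x-\hat x\|^2\ge\epsilon^2/(8L).
\]
Taking $z=\hat x$ in \eqref{eq:B} yields
\[
e(x^+)\le\phi(\hat x)+L\|x^+-\hat x\|^2\le e(x)-s\epsilon^2/4+8mL\theta H .
\]
Sum this, and use \eqref{eq:S} and $\theta=\epsilon^2/(256m^2L)$. We obtain $N\epsilon^2H/(32m)\le\Delta+32mLH\Delta$, where $H=\epsilon/(32mLG)$. This is the claimed bound.

\emph{Strongly convex class.} We may take $\Delta=G^2/(2\mu)$. The ball $B$ of radius $11\sqrt{\Delta/\mu}$ about $x^*$ contains $x^0$. The gradients are thus bounded on $B$ by $\hat G=G+22L\sqrt{\Delta/\mu}$, which we use in place of $G$.

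Phase $i\ge0$ starts with gap at most $\Delta_i=2^{-i}\Delta$. It runs the convex algorithm with accuracy $\Delta_i/2$ and $D^2=2\Delta_i/\mu$, and it has $H\le1/\mu$. By \eqref{eq:fejer} and induction, each of its epochs starts within $\sqrt{(2+32m)\Delta/\mu}\le10\sqrt{\Delta/\mu}$ of $x^*$. Since $H\hat G\le\sqrt{\Delta/\mu}$, the gradient bound required by Lemma~\ref{lem:epoch} holds throughout. Phase $i$ has $O(1+\hat G\sqrt L/(\mu\sqrt{\Delta_i}))$ epochs, and the sum over $\Delta_i>\epsilon$ is $O(\epsilon^{-1/2})$.
\end{proof}

\subsection{Lower Bounds for Convex and Non-Convex Objectives}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Let $\delta=\|u^+-u\|$. For a receding step, $\Psi(u^+,v^+)\le v-a\delta-a(\|u\|-\delta)=\Psi(u,v)$. For any step, $\Psi(u^+,v^+)\le v+a\delta-a(\delta-\|u\|)=v+a\|u\|$. A step that raises the record is therefore not receding, and it has $v-a\|u\|\le R_t<R_{t+1}\le v+a\|u\|$.
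\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\psi(t)=\int_0^t\min\{w_+,1\}\,dw$. This function is convex, non-negative and $1$-smooth. It vanishes for $t\le0$ and equals $t-\frac12$ for $t\ge1$.

We construct problems with $\phi\ge-1$ whose class parameters are bounded in terms of $m$ alone. This is enough, for two reasons. First, replacing $f_j$ by $\psi(f_j+3)$ makes the objectives non-negative and shifts $\phi$ by a constant. It preserves convexity and the active sets, changes $L$ by a bounded amount, and only multiplies each gradient by a non-negative number. Second, replacing $f_j(x)$ by $Af_j(x/B)$ maps runs to runs and changes accuracies by constant factors. Suitable constants $A,B>0$ put the problems in any given class. Throughout, $\epsilon$ is sufficiently small.

\smallskip\noindent\emph{Four convex objectives.} Take \eqref{eq:kite} with $a=3\epsilon$. Then $\phi^*=0$ is attained at the origin, and $\phi\ge|u|-av\ge-a\Psi$. An $\epsilon$-solution therefore has $\Psi\ge-\frac13$, while $R_0=-1$.

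Every step has $|v^+-v|=a|u^+-u|$, and steps on $f_3$ or $f_4$ are receding. A step that raises the record thus starts where $f_1$ or $f_2$ is active, so $|u|\le-3av$. Lemma~\ref{lem:cone} gives $-v\le1+a|u|$, and hence $|u|\le4a$. The record grows by at most $8a^2$ per step, so at least $1/(12a^2)$ steps are needed.

\smallskip\noindent\emph{A template for partial descent.} Let $c_1,\dots,c_m\in\R^{m-1}$ be the vertices of a centred regular simplex, with $\|c_j\|=1$ and $\langle c_i,c_j\rangle=-1/(m-1)$ for $i\ne j$. The simplex has inradius $1/(m-1)$, so $\max_j\langle c_j,u\rangle\ge\|u\|/m$. If $\beta\ge0$ and $\beta_k=0$, taking the inner product with $c_k$ shows that $\|\sum_j\beta_jc_j\|\ge|\beta|/m$. Put
\[
\alpha=3\epsilon,\qquad a=4m\alpha,\qquad\Lambda=8m+2,\qquad\nu(u)=\sqrt{1+\|u\|^2}-1\ge\|u\|-1 .
\]
We use objectives $f_j=\langle c_j,u\rangle+W(u,v)$ with $\|\nabla_uW\|\le1/(2m)$ and $\partial_vW\ge-2\alpha$. A step of partial descent then has
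\[
|\beta|/(2m)\le\|u^+-u\|\le2|\beta|,\qquad v^+-v=-|\beta|\,\partial_vW .
\]
So Lemma~\ref{lem:cone} applies, and the step is receding whenever $\partial_vW\ge8m\alpha=(\Lambda-2)\alpha$.

\smallskip\noindent\emph{Partial descent, convex objectives.} With $\kappa=\sqrt{\Lambda\alpha}$, take
\[
W=-\alpha v+\kappa^2\psi\big(\nu(u/\kappa)+v\big),\qquad x^0=(0,-1).
\]
This $W$ is convex and $3$-smooth, and $\|\nabla_uW\|\le\kappa$. The minimizer of $\phi$ is $(0,1/\Lambda)$, and $\phi^*\le0$. Since $\phi\ge\|u\|/m-\alpha v\ge-\alpha\Psi$, an $\epsilon$-solution has $\Psi\ge-\frac13$.

A step is receding if $\nu(u/\kappa)+v\ge1$. A step that raises the record therefore has $\|u\|<\kappa(2-v)\le\kappa(3+a\|u\|)$, and so $\|u\|\le4\kappa$. At least $1/(12a\kappa)=\Omega(\epsilon^{-3/2})$ steps are needed.

\smallskip\noindent\emph{Partial descent, non-convex objectives.} Fix a smooth periodic function $\omega$ with
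\[
\omega\le-1,\qquad\omega'\ge-1,\qquad\omega'=\Lambda\ \text{ on }[0,80m].
\]
Its period $\Pi$ and the number $\omega_0=1+\max|\omega|$ depend only on $m$. With $\lambda=4m\Lambda\alpha$, take $x^0=(0,-1/\lambda)$ and
\[
W_0=-\alpha v+\frac1{4m}\psi\big(\nu(u)+\lambda v\big),\qquad
W=W_0+\alpha^2\psi\big(\|u\|/\alpha+\omega(v/\alpha)\big).
\]
The last term vanishes for $\|u\|\le\alpha$. It is $\alpha^2$ times a fixed function of $x/\alpha$ whose gradient is bounded and Lipschitz. So the objectives are uniformly smooth and Lipschitz, and the bounds in the template hold. Also $\phi(x^0)\le1$ and $\phi\ge-1/(8m)$.

If $u\ne0$, some objective is inactive, so every convex combination of active gradients has norm at least $1/(2m)$. If $u=0$ and $v\le0$, every gradient has $v$-component $-\alpha$. For an $\epsilon$-solution $x$, the point $\hat x$ therefore lies on the half-line $\{u=0,\ v>0\}$. Since $\|x-\hat x\|\le\epsilon/(2L)$, we get $\Psi(x)\ge-1$. The record must thus rise from $-1/\lambda$ to $-1$.

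Let $I_k=k\Pi\alpha+[0,20a]$ for $k\in\mathbb Z$, so that $\omega'(v/\alpha)=\Lambda$ on $I_k$. With $w=\omega_0\alpha$, a step is receding in each of two cases:
\begin{equation}\label{eq:walls}
\text{(i) }\ \|u\|\ge2-\lambda v;\qquad\qquad\text{(ii) }\ \|u\|>w\ \text{ and }\ v\in I_k\text{ for some }k .
\end{equation}
Consider a step that raises the record. By (i), Lemma~\ref{lem:cone} and $R_t\ge-1/\lambda$, it has $\|u\|<3+\lambda a\|u\|$, so $\|u\|\le4$. Hence $|v-R_t|\le4a$, and the record rises by at most $8a$. If moreover $R_t\in k\Pi\alpha+[4a,16a]$, then $v\in I_k$. In that case (ii) gives $\|u\|\le w$, and the record rises by at most $2aw$.

Coming from below, the record enters the interval $k\Pi\alpha+[4a,16a]$ at a value of at most $k\Pi\alpha+12a$. It then needs at least $2/w$ steps to leave. There are $\Omega(\alpha^{-2})$ disjoint such intervals between $-1/\lambda$ and $-1$. The run therefore takes $\Omega(\alpha^{-2}/w)=\Omega(\epsilon^{-3})$ steps.

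\smallskip\noindent\emph{Four non-convex objectives.} Use $W_0$, $\omega$, $x^0$ and the constants of the previous construction for $m=2$, so that $u\in\R$. Let
\[
f_{1,2}=\pm u+W_0,\qquad f_{3,4}=\pm\tfrac32u+W_0+\alpha^2\omega(v/\alpha).
\]
These are uniformly smooth and Lipschitz, and $\phi\ge W_0\ge-1$. Every gradient has $\frac78\le|\partial_uf_j|\le2$ and $\partial_vf_j\ge-2\alpha$. As before, Lemma~\ref{lem:cone} applies, and a step on $f_j$ is receding if $\partial_vf_j\ge(\Lambda-2)\alpha$.

For $u\ne0$, all active objectives have $\partial_uf_j$ of the same sign. For $u=0$, only $f_1$ and $f_2$ are active. So an $\epsilon$-solution again has $\Psi\ge-1$. If $|u|>2\omega_0\alpha^2$, only $f_3$ or $f_4$ can be active. Hence \eqref{eq:walls} holds for CS descent with $w=2\omega_0\alpha^2$, and the same count gives $\Omega(\alpha^{-2}/w)=\Omega(\epsilon^{-4})$ steps.
\end{proof}

\subsection{Lower Bounds for Strongly Convex Objectives}

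\begin{proof}[Proof of Theorem~\ref{th:sc}]
For $u\ge0$ we have
\[
q(u,v)-q(-u,v)=2u-\tfrac15uv+\tfrac12\big[(u+v)_+^2-(v-u)_+^2\big]\ge2u ,
\]
because the last term is non-negative, and is at least $2uv$ when $v>0$. So $\phi=q(|u|,v)$ for two objectives and $\phi=q(|u|,v)+(|u|+av)_+$ for four. In both cases
\[
\phi\ge\tfrac12\big(|u|-\tfrac v{10}\big)^2+\tfrac{v^2}{200}\ge\|x\|^2/204 .
\]
All objectives vanish at the origin, which is therefore the unique minimizer of $\phi$ and an EPO solution.

For $0<d\le\frac1{20}$ define
\[
g_d(u)=\max\{d(|u|-1),\ \tfrac15(|u|-1)\},\qquad\mathcal S_d=\{(u,v):v\le g_d(u)\}.
\]
These sets grow as $d$ decreases, and they contain $x^0$. Every point of $\mathcal S_d$ has norm at least $d/2$. To treat both problems together, put $a=1$ for two objectives, and assume $d\le a/10$. We claim that
\begin{equation}\label{eq:claim}
\text{every step of CS descent from }\mathcal S_d\text{ ends in }\mathcal S_{d'},\quad\text{where } d'=d-5ad^2 .
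\end{equation}
Since $1/d'\le1/d+10a$, the claim gives $x^t\in\mathcal S_{d_t}$ with $1/d_t\le1/d_0+10at$. Taking $d_0=\frac1{20}$ for two objectives and $d_0=a/10$ for four proves the theorem.

By symmetry, we may assume in proving \eqref{eq:claim} that $u\ge0$ and that $f_1$ or $f_3$ is selected. Let $\chi=0$ in the first case and $\chi=1$ in the second. With four objectives, $\chi=0$ implies $u\le-av$. The gradient $(P,Q)$ is
\[
P=1+u-\tfrac v{10}+(u+v)_++\chi>0,\qquad Q=-\tfrac u{10}+\tfrac v{50}+(u+v)_++a\chi .
\]
The next iterate is $(\xi,\ell(\xi))$ for some $\xi\le u$, where $\ell(\xi)=v+(\xi-u)Q/P$. We must show that $\ell\le g_{d'}$ on $(-\infty,u]$.

Suppose first that $v>0$. Then $u>1$ and $v\le(u-1)/5$. We have $Q\ge0.9u+v$ and $P\le4u+v$, so $Q/P\ge\frac15$. Hence $\ell(\xi)\le(\xi-1)/5\le g_{d'}(\xi)$.

Now let $v=-y\le0$. Since $(u-y)_+-u/10\ge-y/10$, we have
\[
Q\ge a\chi-y/8,\qquad P\ge1+u,\qquad Q+P/5\ge0 .
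\]
So the slope of $\ell$ is at least $-\frac15$, and $\ell(-1)\le-y+y/8\le0$. If $u>1$, then also $\ell(1)\le0$, because $\ell(u)\le0$. The function $g_{d'}$ is piecewise linear with breakpoints $-1,0,1$, has slope $-\frac15$ to the left of $-1$, and satisfies $\ell(u)\le g_{d'}(u)$. It therefore remains only to prove that $-\ell(0)\ge d'$. We have
\begin{equation}\label{eq:intercept}
-\ell(0)=y+uQ/P\ge y\big(1-\min\{u,1\}/8\big).
\end{equation}
This settles the case $y\ge2d$, so let $y<2d\le\frac1{10}$. Whenever $u\ge2y$, we have $Q\ge u/3$ and $P\le1+\chi+2u$. In particular, $u\ge1$ gives $-\ell(0)\ge\frac1{12}\ge d$. So let $u<1$, in which case $y\ge d(1-u)$.

\emph{Two objectives.} If $u\ge2y$, then $-\ell(0)\ge d-du+u^2/9\ge d-\frac94d^2$. Otherwise $u<4d$, and \eqref{eq:intercept} gives $-\ell(0)\ge d(1-\frac98u)\ge d-5d^2$.

\emph{Four objectives.} If $\chi=0$, then $u\le ay<2ad$, and \eqref{eq:intercept} gives $-\ell(0)\ge d(1-\frac98u)\ge d-5ad^2$. If $\chi=1$, then $Q\ge a-d/4\ge a/2$ and $P\le5$. Hence $Q/P\ge a/10\ge d$, and $-\ell(0)\ge d(1-u)+du=d$.
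\end{proof}

\subsection{The Main Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Theorem~\ref{th:upper} for $m\le3$ and the results quoted in \S\ref{sec:back} for $m\ge4$.

Repeating an objective does not change the runs of CS descent, so it suffices to prove the lower bounds for $m=2$ and $m=4$. The convex and non-convex bounds are Theorem~\ref{th:lower}. For the strongly convex class, rescale the problems of Theorem~\ref{th:sc} to $Af_j(x/B)$ with $A/B^2=102\mu$. They become $\mu$-strongly convex and $400\mu$-smooth, and a small constant $B$ makes their initial gradients at most $G$. In the first $T$ steps the optimality gap stays $\Omega(T^{-2})$ for two objectives and $\Omega(T^{-1})$ for four. This gives $\Omega(\epsilon^{-1/2})$ and $\Omega(\epsilon^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:partial}]
The lower bounds are Theorem~\ref{th:lower}. For the upper bounds, form \eqref{eq:epoch} and let $\beta$ minimize $E$ over $\R^m_+$. Take one step of size $\beta_j$ on each objective $j$ in turn. Since $E(\beta)\le0$ and $p(\beta)\le0$, Lemma~\ref{lem:epoch} applies to this epoch of $m$ steps. The convex and non-convex parts of the proof of Theorem~\ref{th:upper} use only that lemma, so they apply unchanged.
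\end{proof}

\end{document}
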